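\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\kl}{\operatorname{kl}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Best-of-$N$ with Dependent Candidates:\\ Minimax Bias and the Evaluation Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much bias is unavoidable when a Best-of-$N$ policy that selects with $J$ scores per candidate is evaluated from an $N\times K$ score matrix. Scores lie in $[0,1]$ and columns are iid, but candidates may be arbitrarily dependent within a column, as when they share test items or judges. Holdout evaluation is unbiased for $J<K$. We show that, up to logarithmic factors, the frontier for nearly unbiased evaluation is $J_*=\max\{K,K^2/\sqrt N\}$. Below it, the minimax bias decays faster than every power of $NK$. Above it, the minimax bias is $\min\{N^{1/4}/K,K^{-1/2}\}$ up to logarithmic factors. The same rate holds for the largest candidate mean, for which independent candidates permit bias $O(\log(NK)/K)$. When $N$ is superpolynomial in $K$, the frontier is sharp: for fixed $\delta>0$, large $K$, and every $J\ge(1+\delta)K$, no estimator improves on the worst-case bias of score reuse by more than a constant factor. The lower bounds beyond the frontier also apply to population estimation error with independent candidates and at most $5^K$ prompts.
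\end{abstract}

\section{Introduction}
The highest observed score among $N$ noisy candidates overstates the quality of the candidate that attains it. With $K$ bounded scores per candidate, this winner's curse can have order $\sqrt{(\log N)/K}$. Averaging over prompts removes variance and leaves this bias in place. The accuracy of a large Best-of-$N$ (BoN) evaluation is therefore limited by the smallest bias that an estimator can guarantee on one prompt.

Shah and Li \citep{shah} identified when that bias can be zero. A policy that selects with $J$ scores per candidate has an exactly unbiased evaluation from $K$ scores if and only if $J<K$. Their result leaves two questions. How much bias is forced once $J\ge K$? And what changes when candidates are not scored independently? The second case is common: a column of scores often comes from one test item, one rubric, or one judge, applied to every candidate.

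We answer both questions, up to logarithmic factors, for scores in $[0,1]$ with iid columns and arbitrary dependence within a column. The governing depth is
\[
J_*=\max\left\{K,\ \frac{K^2}{\sqrt N}\right\}.
\]
A selector shallower than $J_*$ by a logarithmic factor can be evaluated with superpolynomially small bias. For a selector deeper than $J_*$ by a logarithmic factor, and for the largest mean itself, the minimax bias is $J_*^{-1/2}$ up to logarithmic factors. Thus two candidates can be evaluated almost to depth $K^2$, and $K$ candidates almost to depth $K^{3/2}$. With $K^2$ candidates, at most a logarithmic gain over Holdout remains.

For larger pools the transition is abrupt. If $N$ is superpolynomial in $K$, the minimax bias is zero at $J=K-1$ and has the full order of the winner's curse by $J=(1+o(1))K$. In this regime the boundary for exact unbiasedness is also, to first order, the boundary for any worst-case improvement on score reuse beyond a constant factor.

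The lower bounds rest on one observation. An estimator that is accurate under every joint column law has, after symmetrization, magnitude $e^{O(K)}$. An estimator of that size cannot amplify weak evidence about many candidates at once, yet locating a maximum requires it to combine about $\sqrt N$ of them. The upper bound uses signed combinations of integer-reweighted score sums.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:method} constructs the estimator and states the frontier. Section~\ref{sec:cost} gives the lower-bound method and the large-pool result, and Section~\ref{sec:population} treats evaluation over many prompts. The appendices complete the proofs.

\section{Problem setup}
\label{sec:setup}
Fix a pool of $N\ge2$ candidates. We observe a matrix $R\in[0,1]^{N\times K}$ with $K\ge2$ columns $R_1,\ldots,R_K$.

\begin{assumption}[Shared columns]
\label{ass:shared}
The columns are iid from a law $P$ on $[0,1]^N$, with mean vector $\boldsymbol\mu$. The law $P$ is otherwise arbitrary.
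\end{assumption}

\begin{definition}[Policy value and minimax bias]
Let $S_J$ be the sum of $J$ fresh columns and let $W_J$ maximize its coordinates, with uniform ties. Put $\Theta^{(J)}(P)=\E\mu_{W_J}$ and $\Theta^{(\infty)}(P)=\max_m\mu_m$. For $1\le J\le\infty$, define
\[
B_J=B_J(N,K)=\inf_U\sup_P\left|\E_PU(R)-\Theta^{(J)}(P)\right|,
\]
where $U$ ranges over statistics integrable under every $P$.
\end{definition}

For $J<K$, selecting on the first $J$ columns and reading the winner's last score gives $B_J=0$. For deeper selectors the baseline is score reuse, $\max_m\bar R_m$. Hoeffding's lemma gives $\E\max_m(S_{J,m}/J-\mu_m)\le\sqrt{(\log N)/(2J)}$ under any dependence. Hence
\begin{equation}
\label{eq:regret}
0\le\Theta^{(\infty)}-\Theta^{(J)}\le\sqrt{\frac{\log N}{2J}},
\qquad
0\le\E\max_m\bar R_m-\Theta^{(\infty)}\le\sqrt{\frac{\log N}{2K}}.
\end{equation}
Reuse therefore has bias at most $\min\{1,\sqrt{2(\log N)/K}\}$ at every $J\ge K$.

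\paragraph{Larger pools and notation.}
The target in \citep{shah} also averages over size-$N$ subsets of $M\ge N$ candidates. Our upper bounds extend to it by averaging the estimator over subsets; our lower bounds concern $M=N$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The total mass of the absolute value of a measure is $\|\cdot\|_1$. For a continuous $h$ on $[0,1]$, $\Err_d(h)$ is its uniform distance from the polynomials of degree at most $d$.

\section{The signed reweighting estimator}
\label{sec:method}
To imitate a sum of $J$ columns using fewer columns, we form sums $\sum_kn_kR_k$ with integer weights and combine them with signed coefficients. The coefficients come from a one-dimensional problem.

\begin{lemma}[Powers of a characteristic function]
\label{lem:circle}
Let $J\ge2$ and $\max\{1,\log J\}\le L\le J$, and let $s\ge C\sqrt{JL}\log J$ be an integer. There are complex coefficients $c_{\mathbf n}$, $\mathbf n\in\{-J,\ldots,J\}^s$, such that, for iid $\zeta_1,\ldots,\zeta_s$ with any law on the unit circle,
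\[
\left|\sum_{\mathbf n}c_{\mathbf n}\,\E\prod_{k=1}^s\zeta_k^{n_k}-(\E\zeta_1)^J\right|\le9e^{-L}.
\]
\end{lemma}

Take $s=K-1$. For a function $f:\mathbb R^N\to\mathbb R$, put
\[
\mathcal Lf=\Re\sum_{\mathbf n}c_{\mathbf n}\,f\!\left(\sum_{k=1}^{K-1}n_kR_k\right).
\]
The error in estimating $\E f(S_J)$ by $\mathcal Lf$ grows with the Fourier weight of $f$. For a product of pairwise comparisons, our bound on that weight is exponential in the number of factors. We therefore shorten the products.

\paragraph{Short products of comparisons.}
Uniform tie breaking is an average over priority orders. For a fixed order, candidate $m$ wins exactly when $N-1$ strict or weak comparisons all favor it. We use the following result of Buhrman, Cleve, de Wolf, and Zalka \citep{bcwz}: for $n,t\ge1$, the AND of $n$ bits is within $e^{-t}$, at every input, of a multilinear polynomial of degree at most $C\sqrt{nt}$. Substitute the comparisons into this polynomial and average over orders. This gives a function $\tilde w_m$ within $e^{-t}$ of candidate $m$'s winning probability at every score vector. The estimator is
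\begin{equation}
\label{eq:estimator}
\widehat\Theta=\sum_{m=1}^NR_{m,K}\,\mathcal L\tilde w_m.
\end{equation}

\begin{proposition}[Bias of signed reweighting]
\label{prop:upper}
Let $K\le J<\infty$, $x=K^2/J$, and $\lambda=\log(NJ)$. Under Assumption~\ref{ass:shared},
\begin{equation}
\label{eq:upper}
B_J\le\exp\left(C\lambda-c\min\left\{\frac{x}{\lambda^2},\frac{x^2}{N\lambda^6}\right\}\right).
\end{equation}
Whenever the right side is below one, Equation~\eqref{eq:estimator} attains this bound with $L,t$ depending only on $N,K,J$.
\end{proposition}

Appendix~\ref{app:upper} proves Lemma~\ref{lem:circle} and Proposition~\ref{prop:upper}. No grid, density, or variance condition is imposed on the scores.

\subsection{The depth boundary}

\begin{theorem}[Evaluation frontier]
\label{thm:frontier}
Let $N,K\ge2$, $\ell=\log(NK)$, and $J_*=\max\{K,K^2/\sqrt N\}$. Under Assumption~\ref{ass:shared}:
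\begin{enumerate}
\item[(a)] \textbf{Below the frontier.} If $1\le J\le J_*/(C\ell^4)$, then $B_J\le e^{-\ell^2}$.
\item[(b)] \textbf{Beyond the frontier.} If $C\ell^4J_*\le J\le\infty$, then
\[
\frac{c}{\ell^{3/2}}\min\left\{\frac{N^{1/4}}K,\frac1{\sqrt K}\right\}
\le B_J\le
C\ell^{5/2}\min\left\{\frac{N^{1/4}}K,\frac1{\sqrt K}\right\}.
\]
The lower bound holds already for binary scores.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the upper bounds]
In (a), we may assume $J\ge K$. Then $J_*=K^2/\sqrt N$, $\lambda\le2\ell$, and $x\ge C\sqrt N\ell^4$. For a large enough $C$, Equation~\eqref{eq:upper} gives $B_J\le e^{-\ell^2}$.

The minimum in (b) equals $J_*^{-1/2}$. Put $J_0=\lfloor J_*/(C\ell^4)\rfloor$. If $J_0=0$, the claim follows from $B_J\le1$. Otherwise, part (a) and Equation~\eqref{eq:regret} give
\[
B_J\le e^{-\ell^2}+\sqrt{(\log N)/(2J_0)}\le C\ell^{5/2}J_*^{-1/2}.\qedhere
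\]
\end{proof}

Appendix~\ref{app:frontier} proves the lower bound. We can also determine how quickly the bias decays on the near side of the frontier.

\begin{theorem}[Bias exponent]
\label{thm:exponent}
Let $\lambda=\log(NJ)$ and suppose $CK\lambda^5\le J<\infty$. Put
\[
\Lambda=\min\left\{\frac{K^2}J,\ \frac{K^4}{J^2N}\right\}.
\]
Under Assumption~\ref{ass:shared},
\[
\exp\left(-C\lambda^6(1+\Lambda)\right)\le B_J\le\exp\left(C\lambda-c\Lambda/\lambda^6\right).
\]
The upper bound holds for every finite $J\ge K$.
\end{theorem}

The upper bound follows from Proposition~\ref{prop:upper}, and Appendix~\ref{app:exponent} proves the lower bound. The first term of $\Lambda$ is present with a single noisy candidate. The second is the price of the pool, and it takes over once $N>K^2/J$.

\section{The cost of dependence}
\label{sec:cost}
The factor $N^{1/4}$ in Theorem~\ref{thm:frontier} is absent when candidates are known to be independent. To see this for $J=\infty$, put $\epsilon=C\ell/K$ and assume $\epsilon<1$. Jackson's theorem, followed by composition with a majority polynomial, gives a polynomial $g:[-1,1]\to[0,1]$ of degree at most $K$ that is within $1/(NK)$ of $\mathbf1\{y\le0\}$ for $|y|\ge\epsilon$. Then
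\[
\int_0^1\Big(1-\prod_{m=1}^Ng(\mu_m-y)\Big)dy
\]
is within $2\epsilon+1/K$ of $\max_m\mu_m$. It has degree at most $K$ in each mean, so independent rows estimate it without bias. This gives bias $O(\ell/K)$ for $\Theta^{(\infty)}$, using an estimator that may take enormous values. Dependence rules out such values.

\begin{lemma}[Size of an accurate estimator]
\label{lem:size}
If $U$ is symmetric in the columns and has worst-case bias at most one, then $|U|\le2(2e)^K$ everywhere. For the bound on binary matrices, accuracy under laws on $\{0,1\}^N$ suffices.
\end{lemma}

\begin{proof}
Fix columns $x_1,\ldots,x_K$. For nonempty $I\subseteq\{1,\ldots,K\}$, let $P_I$ be the empirical law of $(x_i)_{i\in I}$. Inclusion--exclusion retains only index tuples that use every column, so
\[
K!\,U(x_1,\ldots,x_K)=\sum_{I\ne\emptyset}(-1)^{K-|I|}|I|^K\,\E_{P_I}U.
\]
Each expectation has absolute value at most two, and $K^K/K!\le e^K$.
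\end{proof}

\subsection{From estimator size to polynomial degree}
Lemma~\ref{lem:size} is our only use of dependent laws. The hard pools have independent scores.

Let $\nu_0,\nu_1$ be distributions on $[0,1]$ and let $p\in[0,1]$. In a \emph{mixture family}, each of $n\le N$ active candidates independently draws a mean from $(1-p)\nu_0+p\nu_1$ and then has iid Bernoulli scores with that mean. The other candidates have fixed, independent, finitely supported score laws. Let $h(p)$ be the expectation of $\Theta^{(J)}$ over the drawn means, and let $Q_i$ be the law of one observed active row under $\nu_i$. We say that the family has \emph{radius} $\tau\ge2$ if
\[
\|Q_0+z(Q_1-Q_0)\|_1^n\le e\qquad\text{for all complex }|z|\le\tau.
\]

\begin{lemma}[Degree reduction]
\label{lem:transfer}
If a mixture family has radius $\tau$ and, for some integer $d\ge0$,
\begin{equation}
\label{eq:condition}
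\Err_d(h)\ge22(2e)^K\tau^{-d-1},
\end{equation}
then $B_J\ge\Err_d(h)/2$. If the family has binary scores, the bound holds over binary laws.
\end{lemma}

\begin{proof}
The law of the observed matrix is a polynomial $\sum_kp^kD_k$ with signed-measure coefficients. Cauchy's formula on $|z|=\tau$ gives
\begin{equation}
\label{eq:coefficients}
\|D_k\|_1\le e\tau^{-k}.
\end{equation}
Let $U$ have worst-case bias $\beta\le1$, and symmetrize it over columns. Its expectation $\sum_kp^k\int U\,dD_k$ is within $\beta$ of $h(p)$ on $[0,1]$. By Lemma~\ref{lem:size}, the terms with $k>d$ contribute at most $4e(2e)^K\tau^{-d-1}\le\Err_d(h)/2$. Hence $\Err_d(h)\le\beta+\Err_d(h)/2$.
\end{proof}

This explains the fourth root. One candidate can hide a mean advantage of about $1/\sqrt{KL}$ behind an $e^{-L}$ change in its row law. Lemma~\ref{lem:transfer} then limits the estimator to degree about $K/L$ in $p$. The maximum responds when $p$ is about $1/N$, and following that response requires degree about $\sqrt N$. Taking $L\approx K/\sqrt N$ leaves an undetected advantage of about $N^{1/4}/K$.

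\subsection{A sharp boundary for large pools}

\begin{theorem}[Reuse is rate-optimal just beyond Holdout]
\label{thm:large}
Let $\rho=\min\{1,\sqrt{(\log N)/K}\}$ and $K<J\le\infty$. Under Assumption~\ref{ass:shared}, if
\begin{equation}
\label{eq:large}
\min\{J-K,K\}\,\rho^2\ge C\log K,
\end{equation}
then $\rho/120\le B_J\le\sqrt2\,\rho$. Score reuse attains the upper bound, and the lower bound holds already for binary scores.
\end{theorem}

For $0<\delta\le1$, Condition~\eqref{eq:large} holds at every $J\ge(1+\delta)K$ once $N\ge K^{C/\delta}$ and $K\ge(C/\delta)\log K$. If $N\ge e^K$ and $K$ is large, then $C\log K$ extra selection scores already force constant bias. Appendix~\ref{app:large} gives the proof. It plants better candidates that are just too rare to detect with $K$ scores and just common enough to win with $J$.

\section{Population evaluation}
\label{sec:population}
A population is a distribution $\Pi$ over column laws, with value $\int\Theta^{(J)}\,d\Pi$. Each of $T$ iid prompts draws $P$ from $\Pi$ and reveals one score matrix.

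\begin{corollary}[Limits of additional prompts]
\label{cor:population}
Assume the hypotheses of Theorem~\ref{thm:frontier}(b) or Theorem~\ref{thm:large}, and let $b$ be the lower bound stated there.
\begin{enumerate}
\item[(a)] Two populations of binary column laws produce exactly the same distribution of $R$ and have values at least $2b$ apart.
\item[(b)] If $T\le5^K$, every estimator of the population value has mean absolute error at least $b$ under some population whose scores are all independent Bernoulli variables given the pool.
\end{enumerate}
\end{corollary}

\begin{proof}
We use a standard consequence of the Hahn--Banach theorem. Suppose a continuous function on a compact space has uniform distance $\Delta$ from a finite-dimensional space of continuous functions containing the constants. Then two probability measures agree on that space and give the function integrals $2\Delta$ apart.

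For (a), apply this to $\Theta^{(J)}$ on the simplex of binary column laws and to the functions $P\mapsto\E_PU$.

For (b), both lower bounds are proved through Lemma~\ref{lem:transfer}, with $b\le\Err_d(h)/2$. Choose two distributions of $p$ with equal moments through order $d$ and with means of $h$ that differ by $2\Err_d(h)$. By Equations~\eqref{eq:coefficients} and~\eqref{eq:condition}, the two matrix laws have total variation distance at most $e\tau^{-d-1}\le(2e)^{-K}/8$. Their $T$-fold products have distance at most $1/8$. The two mean absolute errors therefore sum to at least $\frac78\cdot2\Err_d(h)$.
\end{proof}

Part (a) is an identification gap, which no number of prompts removes. Part (b) holds within the independent-score model of \citep{shah}. Independence can overcome these lower bounds only with exponentially many prompts.

\section{Related work}
Shah and Li \citep{shah} introduce the $J$-score target, prove the exact frontier $J<K$ by a degree argument, and analyze the Gaussian risk of unbiased evaluation. Our results measure the bias beyond that frontier as the pool grows. The biases of reuse and cross-validation for the largest mean are studied in \citep{hasselt,viakhirev}. Xu et al.\ \citep{xu} compare corrections for leaderboards with shared tasks. Our lower bounds cover every statistic of the score matrix.

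For one Bernoulli mean per unit, $K$ observations identify $K$ moments of the population \citep{tian,vinayak}. Recent work derives the resulting limits on pass@$k$ extrapolation \citep{singh,passn}. The exponent $K^2/J$ goes back to the approximation of monomials by Newman and Rivlin \citep{newman}; Lemma~\ref{lem:walk} is a version of their estimate. Moment-matching lower bounds are classical \citep{lepski,cai}, and Lemma~\ref{lem:hidden} follows the combination of duality and complex analysis used by Polyanskiy and Wu \citep{polyanskiy}. The pools in Theorem~\ref{thm:large} lie at the sparse detection boundary of Ingster \citep{ingster} and Donoho and Jin \citep{donoho}.

The $\sqrt N$ degree of AND is due to Nisan and Szegedy \citep{nisan}. A fourth root also appears in the approximate degree of surjectivity \citep{sherstov,bkt18}. Our upper bound borrows the plan, used there and for circuits with shared inputs \citep{bkt19}, of approximating the outer function first and then each short product to exponential accuracy. The dyadic features in Appendix~\ref{app:upper} resemble those in quantum summation \citep{heinrich}, and the support reduction adapts the small-range argument of Zhandry \citep{zhandry}. Lemma~\ref{lem:size} is the classical polarization identity, which is related to signed representations of exchangeable laws \citep{janson}. What we add is the joint dependence of evaluation bias on $N$, $K$, and $J$.

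\section{Limitations and conclusion}
Theorems~\ref{thm:frontier} and~\ref{thm:exponent} leave logarithmic gaps. The bias is not determined in the logarithmic window around $J_*$, except where Theorem~\ref{thm:large} applies. In particular, its order for the all-$K$ policy with $N\ge K^2$ remains open. The lower bounds are worst-case statements, and the constants are not tuned for small matrices.

Signed reweighting shows what the matrix identifies. We give no efficient algorithm for it, and Lemma~\ref{lem:size} bounds its symmetrized variance only by $e^{O(K)}$. The analysis assumes bounded scores and iid columns, and it concerns judge means only.

Within this model, the depth that $K$ shared columns can evaluate is $\max\{K,K^2/\sqrt N\}$ up to logarithmic factors. Small pools admit nearly unbiased evaluation far beyond Holdout. For superpolynomial pools, beating the worst-case order of score reuse requires asymptotically at least as many columns as the selector uses.

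\begin{thebibliography}{99}
\small
\bibitem{bcwz} H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. \emph{FOCS}, 1999.
\bibitem{bkt18} M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. \emph{STOC}, 2018.
\bibitem{bkt19} M. Bun, R. Kothari, and J. Thaler. Quantum algorithms and approximating polynomials for composed functions with shared inputs. \emph{SODA}, 2019.
\bibitem{cai} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.
\bibitem{donoho} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics}, 32, 2004.
\bibitem{hasselt} H. van Hasselt. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175, 2013.
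\bibitem{heinrich} S. Heinrich. Quantum summation with an application to integration. \emph{Journal of Complexity}, 18, 2002.
\bibitem{ingster} Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics}, 6, 1997.
\bibitem{janson} S. Janson, T. Konstantopoulos, and L. Yuan. On a representation theorem for finitely exchangeable random vectors. \emph{Journal of Mathematical Analysis and Applications}, 442, 2016.
\bibitem{lepski} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
\bibitem{newman} D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. \emph{Aequationes Mathematicae}, 14, 1976.
\bibitem{nisan} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 1994.
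\bibitem{polyanskiy} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem{shah} S. Shah and Y. Li. Holdout Best-of-$N$: Unbiased evaluation and its cost. arXiv:2610.08719, 2026.
\bibitem{sherstov} A. A. Sherstov. Algorithmic polynomials. \emph{STOC}, 2018.
\bibitem{singh} P. Singh and P. Singh. What fixed-rollout pass@$k$ evaluations can identify. arXiv:2609.09245, 2026.
\bibitem{passn} Statistical limits and adaptive estimation of pass@$N$. arXiv:2612.08876, 2026.
\bibitem{tian} K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
\bibitem{viakhirev} I. Viakhirev, K. Borodin, and G. Mkrtchian. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.
\bibitem{vinayak} R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML}, 2019.
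\bibitem{xu} S. Xu, R. Thomadsen, D. J. Zhang, and H. Zhang. SOTA or luck? The winner's curse in LLM leaderboards. arXiv:2611.22227, 2026.
\bibitem{zhandry} M. Zhandry. How to construct quantum random functions. \emph{FOCS}, 2012.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}
We use Markov's polynomial inequality here and in Appendix~\ref{app:large}: a polynomial $g$ of degree at most $d$ on an interval of length $b$ satisfies $\|g'\|_\infty\le2d^2\|g\|_\infty/b$.

\subsection{Proof of Lemma~\ref{lem:circle}}
Write $\phi=\E\zeta$ and $\delta=\sqrt{L/J}\le1$. We first build a bounded function of $O(\sqrt{JL}\log J)$ samples whose expectation is within $3e^{-L}$ of $\phi^J$.

\paragraph{An anchor.}
Among the first $\lceil7L\rceil$ samples, let $z_0$ be the first that is within $6\delta$ of more than half of them. Put $z_0=1$ if there is none.

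Suppose $|\phi|\ge1-\delta^2$, and write $\phi=|\phi|\omega$ with $|\omega|=1$. Then $\E|\zeta-\omega|^2\le2\delta^2$, so $\Pr(|\zeta-\omega|>3\delta)\le2/9$. By Hoeffding's inequality, with probability at least $1-e^{-L}$ more than half of these samples lie within $3\delta$ of $\omega$. On that event an anchor exists, $|z_0-\omega|\le9\delta$, and a fresh sample satisfies
\begin{equation}
\label{eq:anchor}
\E[|\zeta-z_0|^2\mid z_0]\le109\delta^2.
\end{equation}

\paragraph{Dyadic features.}
Now let $\phi$ be arbitrary and condition on $z_0$. Put $\xi=\zeta/z_0$, $y=\Im\xi$, and $j_0=\lceil\log_2(1/\delta)\rceil$. Define bands $I_j=(2^{-j-1},2^{-j}]$ for $0\le j<j_0$ and $I_{j_0}=[0,2^{-j_0}]$. Use the $[0,1]$-valued features
\[
\frac{1-\Re\xi}2\ \text{ with coefficient }-2,
\qquad
2^jy_\pm\mathbf1\{|y|\in I_j\}\ \text{ with coefficient }\pm\mathrm i2^{-j},
\]
where $y_\pm$ are the positive and negative parts. There are $D=2j_0+3\le C\log J$ features. Call their means $q_i$ and their coefficients $\alpha_i$, and set
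\[
w(q)=1+\sum_i\alpha_iq_i,\qquad V(q)=\sum_i|\alpha_i|^2q_i.
\]
At the true means, $w(q)=\phi/z_0$ and
\[
V(q)\le\E|\xi-1|^2+2\E y^2+\delta^2\le3\E|\xi-1|^2+\delta^2.
\]
Thus Equation~\eqref{eq:anchor} implies $V(q)\le328\delta^2$. Also $\sum_i|\alpha_i|\le6$ and $\sum_i|\alpha_i|^2\le7$. At every $q\in[0,1]^D$, we have $|\Re w|\le1$ and $|\Im w|\le\sqrt{DV}$, so $|w|\le1+DV/2$.

\paragraph{A cutoff.}
Put $\kappa=5DJ$, $k_0=\lceil C_0DL\rceil$, and
\[
\chi(v)=e^{-\kappa v}\sum_{k=0}^{k_0}\frac{(\kappa v)^k}{k!},
\qquad g(q)=w(q)^J\chi(V(q)).
\]
For real $v\ge0$, $\chi(v)$ is a Poisson probability and $1-\chi(v)\le e^{(e-1)\kappa v-k_0}$. Choose the absolute constant $C_0$ so that this is at most $e^{-L}$ for $v\le328\delta^2$.

Write $q_i=(1-\cos\theta_i)/2$ with $\theta_i$ real. Let $\tilde q_i$ result from adding to $\theta_i$ an imaginary part of size at most $\delta$. Since $|\sin\theta_i|\le2\sqrt{q_i}$, we have $|\tilde q_i-q_i|\le\delta^2+2\delta\sqrt{q_i}$. With $V=V(q)$, it follows that
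\[
|w(\tilde q)-w(q)|\le6\delta^2+2\delta\sqrt{DV}\le7\delta^2+DV,
\qquad
|V(\tilde q)-V|\le V/4+35\delta^2.
\]
For complex $v$, $|\chi(v)|\le4^{k_0}\exp(-\kappa\Re v+\kappa|v|/4)$. Therefore
\[
|g(\tilde q)|\le\exp\left(2DJV+7L\right)\,4^{k_0}\exp\left(-\tfrac7{16}\kappa V+C\kappa\delta^2\right)\le e^{CDL}.
\]

\paragraph{Truncation.}
The function $\theta\mapsto g(q(\theta))$ is entire, and periodic and even in each coordinate. Shifting contours bounds its Fourier coefficient at $\mathbf k\in\mathbb Z^D$ by $e^{CDL-\delta\|\mathbf k\|_1}$. Keeping $\|\mathbf k\|_1\le d$ gives a polynomial of total degree at most $d$ in $q$, with uniform error at most
\[
e^{CDL-\delta d/2}(5/\delta)^D.
\]
Since $\log(5/\delta)\le CL$, this is at most $e^{-L}$ for some $d\le CDL/\delta\le C\sqrt{JL}\log J$.

Estimate this polynomial without bias from $d$ further samples, using distinct samples for the factors of each monomial, and multiply by $z_0^J$. Given $z_0$, the expectation is within $e^{-L}$ of $\phi^J\chi(V(q))$. If $|\phi|<1-\delta^2$, then $|\phi|^J\le e^{-L}$. Otherwise $\E[1-\chi(V(q))]\le2e^{-L}$. In both cases we obtain a bounded function $F$ of at most $s$ samples with $|\E F-\phi^J|\le3e^{-L}$.

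\paragraph{Integer weights.}
Let $\omega_1,\ldots,\omega_s$ be iid with the Fej\'er density on the circle, whose Fourier coefficients are $(1-|n|/(J+1))_+$. The function
\[
(\zeta_1,\ldots,\zeta_s)\longmapsto(1+1/J)^J\,\E_\omega F(\zeta_1\omega_1,\ldots,\zeta_s\omega_s)
\]
is a trigonometric polynomial with frequencies in $\{-J,\ldots,J\}^s$. Since $\E[\zeta_1\omega_1]=\phi J/(J+1)$, its expectation is within $3e\cdot e^{-L}\le9e^{-L}$ of $\phi^J$. Take $c_{\mathbf n}$ to be its coefficients. \qed

\subsection{Products of comparisons}

\begin{lemma}
\label{lem:comparison}
Let $K\le J$ and let $\mathcal L$ be as in Section~\ref{sec:method}. Suppose $f(v)$ is a product of $r$ factors $\operatorname{sign}(v_m-v_{m'})$, each assigned a value in $\{-1,1\}$ at zero. For every $P$,
\[
|\E_P\mathcal Lf-\E_Pf(S_J)|\le18J^{Cr}e^{-L}.
\]
\end{lemma}

\begin{proof}
The error $\beta(P)=\E_P\mathcal Lf-\E_Pf(S_J)$ is the expectation of a bounded function of $J$ iid columns. Let $A=\sup_P|\beta(P)|<\infty$, and let $A_0$ be the same supremum over laws with at most $n_0=16J^4$ atoms.

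We first show $A\le2A_0$. Let $P_n$ be the empirical law of $n$ draws from $P$. Grouping index tuples by their pattern of repetitions gives $\E\beta(P_n)=g(1/n)$, where $g$ is a polynomial of degree less than $J$ and $g(0)=\beta(P)$. Put $n_1=2J^2$. Every point of $[0,1/n_1]$ is within $1/(2n_1^2)$ of some $1/n$ in that interval, where $|g|\le A$. Markov's inequality on this interval gives $\|g\|_\infty\le A+\|g\|_\infty/2$, and then $\|g'\|_\infty\le8J^4A$. Hence $|\beta(P)|\le|g(1/n_0)|+A/2\le A_0+A/2$, as required.

Now fix $P$ with at most $n_0$ atoms. For one factor of $f$, let $y$ be the vector of its coordinate differences over the atoms. Every argument of that factor in $\mathcal Lf$ or $f(S_J)$ has the form $\langle b,y\rangle$, with $b$ integral and $\|b\|_1\le J^2$. There is an integer vector $\tilde y$ with the same signs for all these $b$ and with entries at most $n_0!\,J^{2n_0}$ in absolute value. Indeed, write the sign conditions as $\ge1$, $=0$, or $\le-1$. They define a polyhedron containing a multiple of $y$. Solve for a point of a minimal face by Cramer's rule and clear the denominator.

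Replace $y$ by $\tilde y$ in every factor; this does not change $\beta(P)$. Each argument is now an integer in $[-W,W]$, where $\log(2W+1)\le CJ^5$. On that range, the Dirichlet-kernel bound expresses each sign function as a combination of characters of $\mathbb Z_{2W+1}$ with absolute coefficient sum at most $C\log(2W+1)\le J^C$. A product of $r$ such characters defines a unit-modulus function $\zeta$ on the atoms. It takes the value $\prod_k\zeta(R_k)^{n_k}$ at the weighted sum and has expectation $(\E\zeta)^J$ at $S_J$. Lemma~\ref{lem:circle} gives $A_0\le9J^{Cr}e^{-L}$.
\end{proof}

\subsection{Choice of parameters}
Write the AND approximant in $\pm1$ variables. It has degree $r\le C\sqrt{Nt}$ and at most $N^r$ monomials. Its coefficients have absolute value at most two because its values do. The last column is independent of $\mathcal L\tilde w_m$, so Lemma~\ref{lem:comparison} gives
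\[
|\E\widehat\Theta-\Theta^{(J)}|\le N\left(e^{-t}+36(NJ^C)^re^{-L}\right).
\]
Take $L=c_1x/\lambda^2$ and $t=\min\{L/2,c_2L^2/(N\lambda^2)\}$. If $L<\lambda$ or $t<1$, the right side of Equation~\eqref{eq:upper} is at least one for suitable constants, and there is nothing to prove. Otherwise, Lemma~\ref{lem:circle} applies with $s=K-1$ when $c_1$ is small. For small $c_2$, we have $(NJ^C)^r\le e^{L/2}$. The bias is then at most $37Ne^{-t}$, which proves Equation~\eqref{eq:upper}. \qed

\section{Proof of Theorem~\ref{thm:frontier} (lower bound)}
\label{app:frontier}

\subsection{Hiding one candidate's advantage}

\begin{lemma}
\label{lem:hidden}
Let $1\le H\le L$ and
\[
\epsilon=\frac1{64H\max\{L,\sqrt{KL}\}}.
\]
There are distributions $\nu_0,\nu_1$ on $[0,1]$ whose $K$-score Bernoulli row laws satisfy $\|Q_1-Q_0\|_1\le e^{-L}$, and such that $\nu_0$ and $\nu_1-\frac16\delta_{1/2+\epsilon}$ are nonnegative measures, each with mass at most $e^{-H}$ on $(1/2,1]$.
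\end{lemma}

\begin{proof}
Measure means relative to $1/2$ and put $r_0=\frac12\min\{1,\sqrt{L/K}\}$. For $u:\{0,1\}^K\to\mathbb R$, let $f_u(z)$ be the polynomial giving the expectation of $u$ at mean $1/2+z$. For complex $z$,
\[
|f_u(z)|\le\|u\|_\infty\left(|\tfrac12+z|+|\tfrac12-z|\right)^K\le\|u\|_\infty e^{2K|z|^2}.
\]
We claim that
\begin{equation}
\label{eq:three-norms}
|f_u(\epsilon)|\le e\max\left\{\sup_{[-r_0,0]}|f_u|,\ e^{-H}\sup_{[0,r_0]}|f_u|,\ e^{-L}\|u\|_\infty\right\}.
\end{equation}
Normalize the maximum to one. Then $|f_u|\le e^{2L}$ on $|z|\le r_0$. In a half-disc of radius $r$ centered at zero, the arc has harmonic measure at most $(4/\pi)|z|/r$ at $z$. Apply the two-constants theorem to the upper and lower half-discs. For $|z|\le r_1:=r_0H/L$, it gives
\[
\log|f_u(z)|\le H+2L\cdot\frac{4r_1}{\pi r_0}\le4H.
\]
The square root maps the disc of radius $r_1$, slit along the negative axis, onto a half-disc of radius $\sqrt{r_1}$. On the slit, $|f_u|\le1$. Since $\epsilon=r_1/(32H^2)$, a second application gives $\log|f_u(\epsilon)|\le4H(4/\pi)\sqrt{\epsilon/r_1}\le1$. This proves Equation~\eqref{eq:three-norms}.

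The Hahn--Banach and Riesz theorems now give signed measures $\psi_-$ on $[-r_0,0]$, $\psi_+$ on $[0,r_0]$, and $v$ on $\{0,1\}^K$ such that, for all $u$,
\[
f_u(\epsilon)=\int f_u\,d(\psi_-+\psi_+)+\int u\,dv,
\qquad
\|\psi_-\|_1+e^H\|\psi_+\|_1+e^L\|v\|_1\le e.
\]
Let $\bar v$ be the signed total mass of $v$, and put $\sigma=\psi_-+\psi_++\bar v\delta_0$. Taking $u=1$ shows that $\sigma$ has total mass one. Also $\|\sigma\|_1\le e$. With Jordan decomposition $\sigma=\sigma^+-\sigma^-$, define
\[
\nu_0=\tfrac16\sigma^++\kappa\delta_0,\qquad
\nu_1=\tfrac16(\delta_\epsilon+\sigma^-)+\kappa\delta_0,\qquad
\kappa=1-\tfrac16\|\sigma^+\|_1.
\]
Both are probability measures, and
\[
\int f_u\,d(\nu_1-\nu_0)=\frac16\left(\int u\,dv-\bar vf_u(0)\right).
\]
Thus $\|Q_1-Q_0\|_1\le\|v\|_1/3\le e^{-L}$. The tail claim follows from $|\sigma|((0,r_0])\le\|\psi_+\|_1\le e^{1-H}$. Shifting by $1/2$ completes the proof.
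\end{proof}

If $L\ge2\log(2n)$, a mixture family built from these priors has radius $\tau=e^{L/2}$, because $(1+\tau e^{-L})^n\le e$.

\subsection{The degree needed to follow a maximum}

\begin{lemma}
\label{lem:walk}
For $1/12\le\gamma\le1$ and integers $0\le d<n$,
\[
\Err_d\big((1-\gamma p)^n\big)\ge c\exp(-Cd^2/n).
\]
\end{lemma}

\begin{proof}
Substitute $p=(1-\cos\theta)/2$. The function becomes $\E e^{\mathrm i\theta Y}$, where $Y$ sums $n$ independent steps equal to $\pm1$ with probability $\gamma/4$ each and zero otherwise. Its approximants become trigonometric polynomials of degree at most $d$. The $n$th Fourier coefficient gives $\Err_d\ge(\gamma/4)^n$.

The de la Vall\'ee Poussin operator fixes these approximants and has norm at most three. Its multipliers lie in $[0,1]$ and vanish beyond frequency $2d$. Evaluating at $\theta=0$ gives $\Err_d\ge\frac14\Pr(|Y|>2d)$.

For an integer $1\le b\le n$, split the walk into $b$ blocks of length at least $n/(2b)$. A block sum is symmetric, has variance $v\ge1/24$, and has fourth moment at most $3v^2+v$. The Paley--Zygmund inequality gives an absolute $c_0>0$ such that each block sum is at least $c_0\sqrt{n/b}$ with probability at least $c_0$. Hence $\Pr(Y\ge c_0\sqrt{nb})\ge c_0^b$. Take $b=\lfloor4d^2/(c_0^2n)\rfloor+1$. If $b\le n$, the second bound on $\Err_d$ proves the lemma. Otherwise $n\le4d^2/(c_0^2n)$, and the first bound proves it.
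\end{proof}

\subsection{The pool}
Take $n=\min\{N,K^2\}-1$ active candidates and one Bernoulli$(1/2)$ candidate. Give any remaining candidates the constant score zero. For a large absolute constant $A$, use Lemma~\ref{lem:hidden} with
\[
H=A\log K,\qquad L=H+\frac{AK}{\sqrt n},
\qquad\text{and put}\qquad d=\lceil\sqrt n\rceil-1,\qquad\tau=e^{L/2}.
\]
Each active candidate is planted at $1/2+\epsilon$ with probability $p/6$. It is unplanted with mean above $1/2$ with probability at most $e^{-H}$. By Equation~\eqref{eq:regret},
\[
\left|h(p)-\frac12-\epsilon\big(1-(1-p/6)^n\big)\right|
\le ne^{-H}+\sqrt{\frac{\log N}{2J}},
\]
where the last term is zero for $J=\infty$. Lemma~\ref{lem:walk} gives an absolute $c_0>0$ with
\[
\Err_d(h)\ge c_0\epsilon-K^{2-A}-\sqrt{\frac{\log N}{2J}}.
\]

Since $L\le2AK$, we have $\epsilon\ge1/(128A^2K^2)$. Also $\tau^{-d-1}\le e^{-AK/2}$. Fix $A$ so large that both $K^{2-A}$ and $22(2e)^K\tau^{-d-1}$ are at most $c_0\epsilon/4$ for every $K\ge2$.

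With $A$ fixed, $L\le C\sqrt{KL}$ and $KL\le CJ_*\log K$. Hence $\epsilon\ge c\ell^{-3/2}J_*^{-1/2}$. If $J\ge C\ell^4J_*$ with $C$ large, then $\sqrt{(\log N)/(2J)}\le c_0\epsilon/4$. Thus $\Err_d(h)\ge c_0\epsilon/2$, Condition~\eqref{eq:condition} holds, and Lemma~\ref{lem:transfer} gives $B_J\ge c_0\epsilon/4$. \qed

\section{Proof of Theorem~\ref{thm:exponent} (lower bound)}
\label{app:exponent}
Put $x=K^2/J$.

\paragraph{Isolating a winning probability.}
Give one candidate a constant score $y\in(j/J,(j+1)/J)$, where $0\le j<J$ is an integer. Let all other scores be binary. The constant candidate wins exactly when every other $J$-score count is at most $j$. Moving $y$ within its interval does not change the winner's law. The expected policy value $h_y(p)$ is therefore affine in $y$, with slope $w(p)$ equal to the constant candidate's winning probability. Choose two values of $y$ at distance $1/(2J)$. Since $\Err_d$ is a seminorm, one of them satisfies
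\begin{equation}
\label{eq:slope}
\Err_d(h_y)\ge\frac{\Err_d(w)}{4J}.
\end{equation}

\paragraph{One noisy candidate.}
Take $j=0$, one Bernoulli$(p)$ candidate, and zero scores for the remaining candidates. Then $w(p)=(1-p)^J$, while every statistic has expectation of degree at most $K<J$ in $p$. Lemma~\ref{lem:walk} and Equation~\eqref{eq:slope} give
\begin{equation}
\label{eq:one-row}
B_J\ge\frac cJe^{-Cx}.
\end{equation}
It remains to prove $B_J\ge\exp(-C\lambda^6(1+x^2/N))$.

\paragraph{Many noisy candidates.}
Take $n=N-1$ active candidates. For a large absolute constant $A$, use Lemma~\ref{lem:hidden} with
\[
H=A\lambda,\qquad
L=\max\left\{H,\ \min\left\{K,\frac J{2^{13}H^3K}\right\}\right\}.
\]
Put $\tau=e^{L/2}$ and $d=\lceil8K/L\rceil$. For fixed $A$, $d\le C(1+\lambda^3x)$. The hypothesis $J\ge CK\lambda^5$, with $C$ large in terms of $A$, gives $J\ge2^{13}H^3L\max\{L,K\}$. Equivalently, $J\epsilon^2\ge2H$.

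Set $j=\lfloor J(1+\epsilon)/2\rfloor$. Let $w_i$ be the probability under $\nu_i$ that one $J$-score count is at most $j$. Hoeffding's inequality gives
\[
w_0\ge1-2e^{-H},\qquad w_1\le1-\tfrac16(1-e^{-H}).
\]
Thus $w(p)=w_0^n(1-\gamma p)^n$, where $w_0^n\ge1/2$ and $\gamma=1-w_1/w_0\in[1/12,1]$.

Suppose $d<n$. For one choice of the constant score, Lemma~\ref{lem:walk} and Equation~\eqref{eq:slope} give
\[
\Err_d(h_y)\ge\frac cJe^{-Cd^2/n}\ge\frac cJe^{-Cd},
\]
with constants independent of $A$. The choice of $d$ gives $e^{-(d+1)L/4}\le(2e)^{-K}$. Since $L\ge A\lambda$, taking $A$ large gives $22e^{-(d+1)L/4}\le(c/J)e^{-Cd}$. Hence Condition~\eqref{eq:condition} holds, and
\[
B_J\ge\frac cJe^{-Cd^2/n}\ge\exp\left(-C\lambda^6(1+x^2/N)\right).
\]

If $d\ge n$, then $N\le C(1+\lambda^3x)$. In that case $x\le1$ or $x\le C\lambda^3x^2/N$, and Equation~\eqref{eq:one-row} gives the same bound. \qed

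\section{Proof of Theorem~\ref{thm:large}}
\label{app:large}
Equation~\eqref{eq:regret} gives the upper bound. Condition~\eqref{eq:large} forces $K\ge C\log K$, so we may assume that $K$ exceeds any fixed constant.

\paragraph{The mixture.}
Put $J_0=\min\{J,2K\}$ and $a=\rho/3$; then $K^{-1/2}\le a\le1/3$. Writing $\kl$ for Bernoulli relative entropy, define
\[
q=\frac{(1+a)^2}{2(1+a^2)},\qquad
I_0=\kl\left(q,\frac12\right),\qquad
I_1=\kl\left(q,\frac{1+a}2\right).
\]
The Bernoulli$(q)$ law is proportional to the square of the Bernoulli$((1+a)/2)$ law divided by the Bernoulli$(1/2)$ law, with normalizer $1+a^2$. Therefore
\begin{equation}
\label{eq:tilt}
I_0-2I_1=\log(1+a^2).
\end{equation}
Also $q\le4/5$ and $I_0\le(2q-1)^2\le4a^2$, so $J_0I_0\le\log N$. Condition~\eqref{eq:large} gives
\[
e^{J_0I_0}\ge(1+a^2)^{J_0-K}\ge K^{C/18}.
\]
Take $n=\lfloor e^{J_0I_0}/4\rfloor$ active candidates, so $e^{J_0I_0}/8\le n\le N$. Give the others score zero. Set
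\[
\gamma=\frac{K^4e^{J_0I_1}}n,\qquad
\nu_0=\delta_{1/2},\qquad
\nu_1=(1-\gamma)\delta_{1/2}+\gamma\delta_{(1+a)/2},
\]
and call a candidate with mean $(1+a)/2$ planted.

\paragraph{Planting is hidden at depth $K$.}
By Equation~\eqref{eq:tilt}, for large $C$,
\[
n\gamma^2(1+a^2)^K\le8K^8(1+a^2)^{K-J_0}\le K^{-2}.
\]
In particular $\gamma\le1$. The row laws have chi-squared divergence $\chi^2=\gamma^2((1+a^2)^K-1)$. The Cauchy--Schwarz inequality gives
\[
\|Q_0+z(Q_1-Q_0)\|_1^n\le(1+|z|^2\chi^2)^{n/2}\le e\qquad\text{for }|z|\le K.
\]
The family therefore has radius $K$.

\paragraph{A planted candidate wins at depth $J$.}
Let $k=\lceil J_0q\rceil$. By the Chernoff and union bounds, some unplanted candidate has $J_0$-score count at least $k$ with probability at most $ne^{-J_0I_0}\le1/4$. By the method of types, a planted candidate has count exactly $k$ with probability at least
\[
\frac1{J_0+1}\exp\left(-J_0\kl\left(\frac k{J_0},\frac{1+a}2\right)\right)
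\ge\frac{e^{-J_0I_1}}{27K}.
\]
Here we used $q\le k/J_0\le q+1/J_0\le9/10$; on this range the derivative of $\kl(\cdot,(1+a)/2)$ is at most $\log9$.

At $p_*=54/K^3$, each active candidate is thus planted and reaches $k$ with probability at least $2/n$. The depth-$J_0$ winner among active candidates is planted with probability at least $1-e^{-2}-1/4\ge1/2$.

This bound persists at every $J\ge J_0$. At finite depth, a candidate's posterior probability of being planted increases with its own count. Choosing the largest count is therefore the Bayes rule for finding a planted candidate, and it does at least as well as the rule that uses only $J_0$ columns. At $J=\infty$, a planted candidate wins whenever one exists.

\paragraph{Conclusion.}
Let $h_0(p)$ be the expected value of selection among active candidates. It takes values in $[1/2,(1+a)/2]$, with $h_0(0)=1/2$ and $h_0(p_*)\ge1/2+a/4$. A zero-score candidate can win only if all active counts vanish, so $|h-h_0|\le2^{-K}$.

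Suppose a polynomial $g$ of degree at most $K$ were within $a/16$ of $h_0$. Then $|g-1/2|\le a$ on $[0,1]$, and Markov's inequality would give
\[
\frac a8\le g(p_*)-g(0)\le2K^2a\,p_*=\frac{108a}K,
\]
which fails for large $K$. Hence
\[
\Err_K(h)\ge\frac a{16}-2^{-K}\ge\frac a{20}\ge22(2e)^KK^{-K-1}.
\]
Lemma~\ref{lem:transfer} with $d=\tau=K$ gives $B_J\ge a/40=\rho/120$. \qed

\end{document}
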